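\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\makeatletter
\newenvironment{problem}[1][htb]{\renewcommand{\ALG@name}{Problem}\begin{algorithm}[#1]}{\end{algorithm}}
\makeatother

\title{Low-Rank Matrix Bandits with Changing Arm Sets}
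\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank matrix bandits are linear bandits whose arms are matrices and whose unknown parameter has small rank. They model decisions about pairs of objects, such as a user and an item. For $d\times d$ parameters of rank $r$, regret $\tilde O(d^{3/2}\sqrt{rT})$ is achievable, while the best published lower bound is $\Omega(dr\sqrt T)$. We close this gap in the standard linear bandit protocol, in which the arm set may depend on the past. For $d_1\times d_2$ parameters with $d_1\ge d_2$, we show that the minimax regret is $\Theta(\sqrt{nT\log(eT/n)})$ for $T\ge n$ and $\Theta(T)$ otherwise, where $n=rd_1^2d_2$. For bilinear bandits of constant rank we obtain the same rate up to the logarithm. We also show that $\Omega(d^{3/2}\sqrt{rT})$ regret is forced by a rule that sees neither the parameter nor the rewards and only withdraws heavily used directions.
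\end{abstract}

\section{Introduction}

In a linear bandit problem, a learner repeatedly picks an arm from a set of vectors and receives a noisy reward whose mean is the inner product of the arm with an unknown parameter. The set of available arms may change from round to round, for instance because new users arrive or because earlier recommendations cannot be repeated. In dimension $D$, the optimal regret after $T$ rounds is $D\sqrt T$ up to logarithmic factors \cite{dani,oful}.

In the low-rank matrix bandit problem, the arms and the parameter are $d_1\times d_2$ matrices and the parameter $\Theta$ has rank at most $r$ \cite{lu}. An important special case is the bilinear bandit \cite{jun}. There the learner picks a left arm $x$ and a right arm $z$ from two separate sets, and the mean reward is $x^\top\Theta z$. The two arms might describe a drug and a protein, or a context and a task.

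\begin{problem}
\caption{Structured Linear Bandits}\label{prob:main}
\begin{algorithmic}
\STATE The parameter $\theta$ is unknown and belongs to a known subset $\cC$ of the unit ball of $\R^D$
\FOR{$t=1,\dots,T$}
\STATE A rule that may depend on the past selects a nonempty compact subset $\cA_t$ of the unit ball
\STATE The learner observes $\cA_t$ and picks $a_t\in\cA_t$
\STATE The learner receives $y_t=\ip{a_t}{\theta}+\eta_t$, where $\eta_t\sim N(0,1)$ is fresh noise
\ENDFOR
\end{algorithmic}
\end{problem}

Problem \ref{prob:main} gives the protocol, which is that of \cite{oful} with Gaussian noise. The regret and the minimax regret are
\[
R_T(\theta)=\E_\theta\sum_{t=1}^T\Big(\max_{a\in\cA_t}\ip{a}{\theta}-\ip{a_t}{\theta}\Big),
\qquad
R_T^*(\cC)=\inf_{\text{learner}}\ \sup_{\text{rule},\ \theta\in\cC}R_T(\theta).
\]
Throughout, $\|\cdot\|$ is the Euclidean norm, which for matrices is the Frobenius norm. We write $A_t$ and $\Theta$ when the arms and the parameter are matrices. The class of main interest is
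\[
\cM_r=\{\Theta\in\R^{d_1\times d_2}:\ \rank\Theta\le r,\ \|\Theta\|\le1\},\qquad d_1\ge d_2\ge r\ge1 .
\]

Suppose that $d_1=d_2=d$, and ignore logarithms. A learner that disregards the rank has regret $d^2\sqrt T$. A learner that is told the row space of $\Theta$ has regret $dr\sqrt T$. The best general upper bound, $d^{3/2}\sqrt{rT}$, is the geometric mean of these two rates \cite{jun,lu}. The best published lower bound that we know of is $dr\sqrt T$ \cite{lu}, which charges nothing for the unknown row space. Jun et al.\ \cite{jun} asked whether $d^{3/2}\sqrt{rT}$ is tight. Later work beat this rate on particular fixed arm sets \cite{jang21,phase,huang}, which left open whether it could be beaten in general.

We show that it cannot be beaten in Problem \ref{prob:main}. Our main contribution is to determine $R_T^*(\cM_r)$ up to a universal constant, for all ranks, shapes and horizons. We also prove a nearly matching lower bound for bilinear bandits of constant rank, and we show that the rate $d^{3/2}\sqrt{rT}$ persists when the arm sets depend only on the arms already played. All of our lower bounds use arm sets that react to the past. The problems in \cite{jun,lu} are stated with a fixed arm set, and we do not determine the minimax regret under that restriction.

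Section \ref{sec:related} reviews earlier work and Section \ref{sec:rules} constructs the arm sets. Section \ref{sec:theory} states and interprets the regret bounds, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

Jun et al.\ \cite{jun} obtained regret $\tilde O(d^{3/2}\sqrt{rT})$ for bilinear bandits, under conditions on the arm sets and on the smallest nonzero singular value. Lu et al.\ \cite{lu} obtained the same rate for general matrix arms without such conditions. They used an online-to-confidence-set conversion \cite{sparse}, a method that also accommodates changing arm sets. They suggested that the rate is optimal by analogy with sparse linear bandits, where a matching lower bound is known \cite[Chapter 24]{book}.

Faster rates are known for certain fixed arm sets. Jang et al.\ \cite{jang21} removed the factor $\sqrt r$ for bilinear bandits. Lattimore and Hao \cite{phase} obtained $\tilde\Theta(d\sqrt T)$ for symmetric rank-one problems on the unit ball. Huang et al.\ \cite{huang} used noisy power iterations to obtain linear dependence on $d$ for low-rank problems on the unit ball. Jang et al.\ \cite{jang24} gave bounds that depend on how well the arm set can be explored. Low-rank structure also appears in multi-task bandits \cite{hu}, where every task returns its own reward in each round.

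Jin \cite{jin} recently showed that, for unstructured linear bandits with finitely many arms per round, adaptive arm sets are polynomially harder than oblivious ones. Embedding an unstructured problem in a linear space of matrices of rank at most $r$ cannot give more than $\tilde O(dr\sqrt T)$, so that result does not close our gap.

Our proofs draw on several known ideas. Averaging over the location of a hidden good option is the classical argument of Auer et al.\ \cite{auer}. Gaussian priors were used for linear bandit lower bounds in \cite{rt}. Choosing covariates from past responses in order to hide a feature of the parameter underlies the estimation lower bounds of Lattimore \cite{lattimore} and Khamaru et al.\ \cite{khamaru}. Li et al.\ \cite{li} gained a factor $\sqrt{\log T}$ by letting the arms grow over time. Our upper bound is a direct application of the exponential weights method of Bubeck et al.\ \cite{bubeck}, and the new content of the paper lies in the lower bounds.

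\section{Arm Set Rules}\label{sec:rules}

Let $H_1,\dots,H_K$ be mutually orthogonal subspaces of $\R^D$, each of dimension $p$. We call them \emph{blocks}. The parameter will lie in one block, called \emph{active}. If the blocks consist of the matrices supported on disjoint groups of $r$ columns, then every such parameter has rank at most $r$.

A learner that identifies the active block faces a single $p$-dimensional problem. We design arm sets that prevent this identification, so that only about $T/K$ rounds are spent in the active block. Every rule in this section is deterministic, does not depend on the parameter, and may be announced to the learner in advance.

\subsection{Hiding the Active Block}

Fix $\sigma>0$. Draw $J$ uniformly from $\{1,\dots,K\}$, and then draw $\theta$ from the Gaussian distribution $N(0,\sigma^2I)$ on $H_J$. We treat each block as a separate regression task and fit it as if it were active. With $S_{j,t}=\{i<t: a_i\in H_j\setminus\{0\}\}$ and $N_{j,t}=|S_{j,t}|$, define on $H_j$
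\begin{equation}\label{eq:filter}
\Sigma_{j,t}=\Big(\sigma^{-2}I+\sum_{i\in S_{j,t}}a_ia_i^\top\Big)^{-1},
\qquad
m_{j,t}=\Sigma_{j,t}\sum_{i\in S_{j,t}}y_ia_i .
\end{equation}

\begin{defn}\label{def:centered}
A rule is $s$-centered if, after every history, $\cA_t=-\cA_t\subseteq H_1\cup\dots\cup H_K$ and
\[
\ip{a}{m_{j,t}}=0,\qquad \ip{a}{\Sigma_{j,t}a}\le s^2\qquad\text{for all $j$ and all } a\in\cA_t\cap H_j .
\]
\end{defn}

Under such a rule, the next reward has conditional mean zero whichever block is active. Only its variance depends on $J$, and by at most $s^2$. A round can therefore carry information of order $s^2$ about the position of $\theta$ inside its block, but only of order $s^4$ about which block that is.

\begin{lemma}\label{lem:hide}
Suppose that the rule is $s$-centered and $s^4T\le K/2$. Under the prior above, every learner satisfies, for all $t\le T$,
\[
\E\ip{a_t}{\theta}=0\qquad\text{and}\qquad \Prob\big(N_{J,t}\le 4T/K\big)\ge\tfrac12 .
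\]
\end{lemma}

The learner thus earns nothing on average, and it remains to keep the best available reward large. Algorithm \ref{alg:white} does so by lengthening the arms as the posterior contracts. It drops a direction when the corresponding arm would leave the unit ball.

\addtocounter{algorithm}{-1}
\begin{algorithm}[htb]
\caption{Whitened rule}\label{alg:white}
\begin{algorithmic}
\STATE \textbf{Input:} blocks $H_1,\dots,H_K$ and scales $\sigma,s>0$
\FOR{$t=1,\dots,T$}
\FOR{$j=1,\dots,K$}
\STATE Compute $\Sigma_{j,t}$ and $m_{j,t}$ by \eqref{eq:filter}
\STATE $W_{j,t}\leftarrow$ span of the eigenvectors of $\Sigma_{j,t}$ with eigenvalue at least $s^2$
\STATE $G_{j,t}\leftarrow\{g\in W_{j,t}:\ \ip{g}{\Sigma_{j,t}^{-1/2}m_{j,t}}=0\}$
\ENDFOR
\STATE Offer $\cA_t=\bigcup_{j=1}^K\{s\,\Sigma_{j,t}^{-1/2}g:\ g\in G_{j,t},\ \|g\|\le1\}$ and record $(a_t,y_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

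\subsection{Choice of Arm Sets}

We use the following three rules.
\begin{enumerate}
\item \emph{Whitened.} This is Algorithm \ref{alg:white}. It gives the exact rate, including the logarithm.
\item \emph{Product.} The blocks are single columns, $H_j=\{xe_j^\top:x\in\R^{d_1}\}$, each identified with $\R^{d_1}$. The right arm set is fixed at $\cZ=\{e_1,\dots,e_K\}$. The left arm set $\cX_t$ is the unit ball of the orthogonal complement of $m_{1,t},\dots,m_{K,t}$. The learner may play $xz^\top$ for any $x\in\cX_t$ and $z\in\cZ$.
\item \emph{Depletion.} Fix a threshold $\lambda\ge1$. Let $P_t$ and $Q_t$ be the orthogonal projections onto the spans of the eigenvectors with eigenvalue at most $\lambda$ of $\sum_{i<t}A_iA_i^\top$ and $\sum_{i<t}A_i^\top A_i$, respectively. Offer
\[
\cA_t=\{A:\ A=P_tAQ_t,\ \|A\|\le1\}.
\]
\end{enumerate}

The depletion rule uses neither blocks nor rewards. It starts from the whole unit ball, and it permanently withdraws a left or right direction once its total use exceeds $\lambda$. Its \emph{bilinear version} offers only the matrices $xz^\top$ with $x$ and $z$ in the unit balls of the ranges of $P_t$ and $Q_t$.

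\section{Theoretical Analysis}\label{sec:theory}

The rates are expressed through the function
\[
\psi(n,T)=\begin{cases}T,&T\le n,\\ \sqrt{nT\log(eT/n)},&T\ge n.\end{cases}
\]
Equivalently, $\psi(n,T)=T\sqrt{\log(e\tau)/\tau}$ with $\tau=\max\{1,T/n\}$. The tuning constants $\sigma$, $s$ and $\lambda$ are specified in the proofs.

\subsection{Analysis of the Minimax Regret}

\begin{thm}\label{thm:main}
Let $d_1\ge d_2\ge r\ge1$ and $d_1\ge4$. For every $T\ge1$,
\[
\tfrac1{425}\,\psi(rd_1^2d_2,T)\ \le\ R_T^*(\cM_r)\ \le\ 22\,\psi(rd_1^2d_2,T).
\]
\end{thm}

For square matrices and $T\ge rd^3$, the minimax regret is therefore of order $d^{3/2}\sqrt{rT\log(eT/(rd^3))}$. This improves the lower bound of \cite{lu} by a factor $\sqrt{d/r}$, in addition to the logarithm. The two inequalities follow from two statements about general parameter classes.

\begin{thm}\label{thm:blocks}
Suppose that $\cC$ contains the unit balls of $K$ mutually orthogonal subspaces of dimension $p\ge4$. Under the whitened rule, every learner satisfies
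\[
\sup_{\theta\in\cC}R_T(\theta)\ge\tfrac1{300}\,\psi(Kp^2,T).
\]
\end{thm}

\begin{prop}\label{prop:upper}
Let $\cN\subset\R^D$ be a finite set with at least two elements such that every point of $\cC$ is within distance $\epsilon$ of $\cN$. Then
\[
R_T^*(\cC)\le6\sqrt{DT\log|\cN|}+2\epsilon T .
\]
The bound also holds for conditionally $1$-sub-Gaussian noise and for randomized rules that know $\theta$.
\end{prop}

The next result shows that the polynomial rate for $r=1$ already occurs in bilinear bandits, even when only one of the two arm sets changes.

\begin{thm}\label{thm:bilinear}
Let $d_1\ge d_2$ and $d_1\ge4$. Under the product rule, every learner satisfies
\[
\sup_{\Theta\in\cM_1}R_T(\Theta)\ge\tfrac1{400}\min\Big\{T,\sqrt{d_1^2d_2T}\Big\}.
\]
\end{thm}

The rules in Theorems \ref{thm:blocks} and \ref{thm:bilinear} observe the rewards. For square matrices this is not needed to obtain the polynomial rate.

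\begin{thm}\label{thm:blind}
Let $d_1=d_2=d\ge r$ and $0<\rho\le1$. Under the depletion rule, every learner satisfies
\[
\sup_{\Theta\in\cM_r,\ \|\Theta\|\le\rho}R_T(\Theta)\ge\tfrac1{1400}\min\Big\{\rho T,\sqrt{rd^3T}\Big\}.
\]
For $r=1$, the same bound holds under the bilinear version of the rule.
\end{thm}

The proof of Theorem \ref{thm:blind} uses a different prior, a multiple of $UV^\top$ with independent Gaussian factors. Given either factor, the model is linear in the other. The limit on right directions bounds what can be learned about $U$ even if $V$ is revealed. The limit on left directions does the same for $V$.

\subsection{Interpretation of the Regret Bounds}

The rate in Theorem \ref{thm:blocks} satisfies $\psi(Kp^2,T)=K\,\psi(p^2,T/K)$. The right side is the regret of $K$ unrelated $p$-dimensional problems with $T/K$ rounds each. The learner pays this much even though it knows that all blocks but one are empty. In the matrix problem, knowing the row space would give regret $\tilde O(rd_1\sqrt T)$. Up to logarithms, not knowing it costs a factor $\sqrt{d_2/r}$, and this factor does not fade as $T$ grows.

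Several algorithms assume a lower bound on the $r$th singular value of $\Theta$, which is at most $1/\sqrt r$ on $\cM_r$. With changing arm sets, this assumption does not improve the rate.

\begin{cor}\label{cor:conditioned}
If $d_1\ge256$ and $r\le d_1/4$, the lower bound of Theorem \ref{thm:main} holds for the subclass of $\cM_r$ whose $r$th singular value is at least $1/(64\sqrt r)$.
\end{cor}

The same results give the rates for two related classes.

\begin{cor}\label{cor:other}
(i) Let $d\ge4$, and let $\cC$ consist of the tensors $v_1\otimes\dots\otimes v_q$ with each $v_i$ in the unit ball of $\R^d$. Then $R^*_T(\cC)=\Theta(\psi(d^{q+1},T))$, with constants that depend only on $q$.

(ii) Let $\cC$ be the unit ball of the nuclear norm on $\R^{d\times d}$, and let $d^3\le T\le d^5$. Then $R_T^*(\cC)$ is $\Omega((dT)^{3/4})$ and $O((dT)^{3/4}\sqrt{\log(2d)})$.
\end{cor}

\subsection{Comparison with Fixed Arm Sets}

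For unstructured and for sparse linear bandits with arbitrarily many arms, fixed and changing arm sets have the same minimax rate up to logarithms \cite{dani,oful,sparse,book}. One might therefore hope to extend the fast low-rank algorithms of \cite{phase,huang} from the unit ball to changing arm sets. Theorem \ref{thm:blind} rules this out, even when every arm set is the unit ball of a space of matrices with at least $0.99d$ rows and columns.

The following intuition explains why those algorithms fail. A step of the power method holds one direction fixed for about $d^2/\|\Theta\|^2$ rounds, in order to improve its estimate of the other direction. The depletion rule withdraws a direction after a small fraction of that many rounds, so the iteration cannot amplify its initial correlation.

\section{Conclusions and future work}\label{sec:conclusion}

We determined the minimax regret of low-rank matrix bandits with changing arm sets up to a universal constant. The lower bound comes from arm sets that let the learner make progress within a subspace while revealing almost nothing about which subspace matters. For square matrices, a limit on the reuse of directions already gives the same polynomial rate.

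Our results leave several cases undecided. They do not cover arm sets that are fixed or chosen in advance. For bilinear bandits with changing arm sets and growing rank, Theorems \ref{thm:main} and \ref{thm:bilinear} differ by a factor $\sqrt r$ and a logarithm. We also do not know whether a rule that ignores the rewards can force the rate of Theorem \ref{thm:main} when $d_1\gg d_2$.

\appendix

\section{Gaussian Regression}

Let $\cF_t$ be the $\sigma$-field generated by the arms and rewards of rounds $1,\dots,t-1$. Under the rules of Section \ref{sec:rules}, $\cA_t$ is $\cF_t$-measurable. A possibly randomized learner is described by the conditional laws of $a_t$ given $\cF_t$, and these do not depend on the parameter. We use two standard facts.

\begin{lemma}\label{lem:posterior}
Let $w\sim N(0,\sigma^2I)$ and $y_t=\ip{x_t}{w}+\eta_t$, where $x_t$ is a fixed function of $a_t$. Given $\cF_t$, and also given $(\cF_t,a_t)$, the law of $w$ is $N(m_t,\Sigma_t)$, where
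\[
\Sigma_t=\Big(\sigma^{-2}I+\sum_{i<t}x_ix_i^\top\Big)^{-1},\qquad m_t=\Sigma_t\sum_{i<t}y_ix_i .
\]
Moreover, $\Sigma_t\preceq\sigma^2I$ and
\begin{equation}\label{eq:update}
\det\Sigma_{t+1}=\frac{\det\Sigma_t}{1+\ip{x_t}{\Sigma_tx_t}},\qquad \tr\Sigma_{t+1}\ge\tr\Sigma_t-\|\Sigma_tx_t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
In Bayes' formula, the factors that describe the choice of arms do not depend on $w$ and cancel. The posterior density is thus proportional to $\exp(-\|w\|^2/(2\sigma^2)-\sum_{i<t}(y_i-\ip{x_i}{w})^2/2)$, which is the stated Gaussian. The relations \eqref{eq:update} follow from the matrix determinant lemma and the Sherman--Morrison formula.
\end{proof}

\begin{lemma}\label{lem:norm}
A centered Gaussian vector $X$ satisfies $\E\|X\|\ge\sqrt{(2/\pi)\,\E\|X\|^2}$.
\end{lemma}

\begin{proof}
In a suitable orthonormal basis, $X=(v_ig_i)_i$ with independent standard normal $g_i$ and $\|v\|^2=\E\|X\|^2$. By Cauchy--Schwarz, $\|v\|\,\|X\|\ge\sum_iv_i^2|g_i|$. Now take expectations and use $\E|g_i|=\sqrt{2/\pi}$.
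\end{proof}

\section{Centered Rules}

\subsection{Proof of Lemma \ref{lem:hide}}

\begin{proof}
Condition on $J=j$, and apply Lemma \ref{lem:posterior} with $x_t$ equal to the projection of $a_t$ onto $H_j$. This projection is $a_t$ if $a_t\in H_j$, and zero otherwise. Given $(J=j,\cF_t,a_t)$, the parameter therefore has law $N(m_{j,t},\Sigma_{j,t})$ on $H_j$. By Definition \ref{def:centered}, $\ip{a_t}{\theta}$ is then Gaussian with mean zero and variance
\[
v_{j,t}\le s^2\,\mathbf 1\{a_t\in H_j\setminus\{0\}\}.
\]
This proves the first claim. It also shows that the conditional law of $y_t$ is $N(0,1+v_{j,t})$.

Let $\Prob_j$ be the law of the whole history given $J=j$, with $\theta$ integrated out. Let $\Prob_0$ be its law when $\theta=0$, under the same rule and learner. For $v\ge0$,
\[
\KL\big(N(0,1)\,\|\,N(0,1+v)\big)=\frac12\Big(\log(1+v)-\frac v{1+v}\Big)=\int_0^v\frac{u\,du}{2(1+u)^2}\le\frac{v^2}4 .
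\]
The chain rule gives $\KL(\Prob_0\|\Prob_j)\le (s^4/4)\,\E_0N_{j,T+1}$. Since $\sum_jN_{j,T+1}\le T$, we get $\sum_j\KL(\Prob_0\|\Prob_j)\le s^4T/4$.

Let $B_j=\{N_{j,t}>4T/K\}$. On every history, at most $K/4$ of these events occur. By the inequalities of Pinsker and Jensen,
\[
\frac1K\sum_{j=1}^K\Prob_j(B_j)\le\frac1K\sum_{j=1}^K\Prob_0(B_j)+\sqrt{\frac1{2K}\sum_{j=1}^K\KL(\Prob_0\|\Prob_j)}\le\frac14+\sqrt{\frac{s^4T}{8K}}\le\frac12 .
\]
The left side is $\Prob(N_{J,t}>4T/K)$.
\end{proof}

\subsection{From the Prior to a Bounded Class}

Write $\Gamma_t=\max_{a\in\cA_t}\ip a\theta$ for the best reward and $\Delta_t=\Gamma_t-\ip{a_t}\theta$ for the regret in round $t$. The next lemma turns Lemma \ref{lem:hide} into a regret bound and removes the unbounded part of the prior.

\begin{lemma}\label{lem:convert}
Suppose that the rule is $s$-centered, that $s^4T\le K/2$, and that for every $t\le T$:
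\begin{enumerate}
\item[(a)] $\E[\Gamma_t\mid J,\cF_t]\ge s\sqrt{p/\pi}$ on the event $\{N_{J,t}\le4T/K\}$;
\item[(b)] $\E\Gamma_t^2\le s^2p$.
\end{enumerate}
If $\Prob(\theta\notin\cC)\le1/256$, then $\sup_{\theta\in\cC}R_T(\theta)\ge Ts\sqrt p/8$.
\end{lemma}

\begin{proof}
The arm sets are symmetric, so $\Gamma_t\ge0$ and $0\le\Delta_t\le2\Gamma_t$. By Lemma \ref{lem:hide} and (a),
\[
\E\Delta_t=\E\Gamma_t\ge\tfrac12s\sqrt{p/\pi}\ge\tfrac14s\sqrt p .
\]
By Cauchy--Schwarz and (b), $\E[\Delta_t\mathbf 1\{\theta\notin\cC\}]\le2s\sqrt p/16$. Hence
\[
\sup_{\theta\in\cC}R_T(\theta)\ge\sum_{t=1}^T\E[\Delta_t\mathbf 1\{\theta\in\cC\}]\ge Ts\sqrt p/8 .\qedhere
\]
\end{proof}

\section{Lower Bounds}

\subsection{Proof of Theorem \ref{thm:blocks}}

\begin{proof}
Set
\[
\tau=\max\Big\{1,\frac T{Kp^2}\Big\},\qquad L=1+\tfrac12\log\tau,\qquad \sigma^2=\frac1{256p},\qquad s^2=\frac{\sigma^2L}{e\tau}.
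\]
The inequality $\log u\le u-1$ gives $L\le\sqrt\tau$ and $\log L\le\frac12\log\tau$. Together with $T\le\tau Kp^2$, this yields
\begin{equation}\label{eq:scales}
s^4T\le\frac{KL^2}{(256e)^2\,\tau}\le\frac K2,\qquad \log\frac{\sigma^2}{s^2}=1+\log\tau-\log L\ge L .
\end{equation}

We first check that Algorithm \ref{alg:white} is a valid $s$-centered rule. Let $a=s\Sigma_{j,t}^{-1/2}g$ with $g\in G_{j,t}$ and $\|g\|\le1$. Then $\|a\|\le1$ because $g\in W_{j,t}$. The definition of $G_{j,t}$ gives $\ip a{m_{j,t}}=0$, and $\ip a{\Sigma_{j,t}a}=s^2\|g\|^2\le s^2$.

Put $\xi=\Sigma_{J,t}^{-1/2}(\theta-m_{J,t})$. Given $(J,\cF_t)$, this is a standard Gaussian vector in $H_J$. The arm $s\Sigma_{J,t}^{-1/2}g$ has mean reward $s\ip g\xi$, and arms in the other blocks have mean reward zero. Thus
\[
\Gamma_t=s\|\Pi\xi\|,
\]
where $\Pi$ is the orthogonal projection onto $G_{J,t}$. This proves condition (b) of Lemma \ref{lem:convert}.

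For condition (a), suppose that $N_{J,t}\le4T/K$, so that $N_{J,t}\le4\tau p^2$. Let $k$ be the number of eigenvalues of $\Sigma_{J,t}$ below $s^2$. All its eigenvalues are at most $\sigma^2$, so \eqref{eq:scales} and \eqref{eq:update} give
\[
kL\le\log\frac{\sigma^{2p}}{\det\Sigma_{J,t}}\le N_{J,t}\log(1+s^2)\le4\tau p^2s^2=\frac{pL}{64e}.
\]
Hence $k\le p/4$ and $\dim G_{J,t}\ge p-k-1\ge p/2$. Lemma \ref{lem:norm} now gives $\E[\Gamma_t\mid J,\cF_t]\ge s\sqrt{p/\pi}$.

Finally, Markov's inequality gives $\Prob(\theta\notin\cC)\le\Prob(\|\theta\|>1)\le p\sigma^2=1/256$. By Lemma \ref{lem:convert} and $L\ge\frac12\log(e\tau)$,
\[
\sup_{\theta\in\cC}R_T(\theta)\ge\frac{Ts\sqrt p}8=\frac T{128}\sqrt{\frac L{e\tau}}\ge\frac{\psi(Kp^2,T)}{128\sqrt{2e}}\ge\frac{\psi(Kp^2,T)}{300}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:bilinear}}

\begin{proof}
Let $p=d_1$ and $K=\min\{d_2,\lfloor d_1/4\rfloor\}$, so that $d_2/8\le K\le p/4$. Set
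\[
\tau=\max\Big\{1,\frac T{Kp^2}\Big\},\qquad \sigma^2=s^2=\frac1{256p\tau}.
\]
The product rule is $s$-centered because $\Sigma_{j,t}\preceq s^2I$. We also have $s^4T\le K/2$ and $\Prob(\|\theta\|>1)\le1/256$.

Write the parameter as $we_J^\top$, and let $\Pi$ be the orthogonal projection onto the span of $\cX_t$. Then
\[
\Gamma_t=\|\Pi w\|=\|\Pi(w-m_{J,t})\| .
\]
Given $(J,\cF_t)$, this is the norm of a centered Gaussian vector with second moment $\tr(\Pi\Sigma_{J,t})\le s^2p$. This proves condition (b) of Lemma \ref{lem:convert}.

By \eqref{eq:update}, each pull in the active block lowers $\tr\Sigma_{J,t}$ by at most $s^4$. The projection $\Pi$ removes at most $K$ dimensions. If $N_{J,t}\le4T/K\le4\tau p^2$, it follows that
\[
\tr(\Pi\Sigma_{J,t})\ge s^2\big(p-N_{J,t}s^2-K\big)\ge s^2\Big(p-\frac p{64}-\frac p4\Big)\ge\frac{s^2p}2 .
\]
Lemma \ref{lem:norm} gives condition (a). By Lemma \ref{lem:convert},
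\[
\sup_{\Theta\in\cM_1}R_T(\Theta)\ge\frac T{128\sqrt\tau}=\frac{\min\{T,\sqrt{Kp^2T}\}}{128}\ge\frac{\min\{T,\sqrt{d_1^2d_2T}\}}{128\sqrt8},
\]
and $128\sqrt8\le400$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blind}}

We begin with the deterministic properties of the depletion rule.

\begin{lemma}\label{lem:deplete}
Under the depletion rule or its bilinear version, for all $t\le T$,
\[
\sum_{i<t}A_iA_i^\top\preceq2\lambda I,\qquad\sum_{i<t}A_i^\top A_i\preceq2\lambda I,\qquad \max\{\rank(I-P_t),\rank(I-Q_t)\}\le T/\lambda .
\]
The ranges of $P_t$ and $Q_t$ are nonincreasing in $t$.
\end{lemma}

\begin{proof}
Let $M_t=\sum_{i<t}A_iA_i^\top$. This matrix is block diagonal with respect to the range and the kernel of $P_t$. The increment $A_tA_t^\top$ is supported on the range and has operator norm at most one. So $M_{t+1}$ is also block diagonal, agrees with $M_t$ on the kernel, and has eigenvalues at most $\lambda+1\le2\lambda$ on the range. By induction $M_t\preceq2\lambda I$, and the kernel of $P_t$ can only grow. Since $\tr M_t\le T$, at most $T/\lambda$ eigenvalues exceed $\lambda$. The argument for $Q_t$ is the same.
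\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
Set
\[
\bar T=\max\Big\{T,\frac{rd^3}{\rho^2}\Big\},\qquad\lambda=\frac{200\bar T}d,\qquad\beta^2=\frac1{1200\lambda}.
\]
Let $\Theta=\beta UV^\top$, where $U,V\in\R^{d\times r}$ have independent standard normal entries. Then $\rank\Theta\le r$ and
\[
S^2:=\E\|\Theta\|^2=\beta^2d^2r=\frac{rd^3}{240000\,\bar T}\le\frac{\rho^2}{240000}.
\]
Applying Lemma \ref{lem:norm} first to $\Theta$ given $V$, and then to $V$, gives
\begin{equation}\label{eq:size}
\E\|\Theta\|\ge\beta\sqrt{2d/\pi}\ \E\|V\|\ge\frac2\pi S .
\end{equation}
Fix a round $t$.

\medskip\noindent\emph{Step 1: the posterior mean is small, even given $V$.}
Condition on $V$ and regard $U$ as a vector in $\R^{dr}$. The rewards are $y_i=\ip{x_i}U+\eta_i$ with $x_i=\beta A_iV$. By Lemma \ref{lem:posterior}, the law of $U$ given $(V,\cF_t)$ is $N(\hat U,\Sigma)$, where $\Sigma=(I+G)^{-1}$ and $G=\sum_{i<t}x_ix_i^\top$ act on $\R^{dr}$. By the law of total covariance,
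\[
\E[\hat U\hat U^\top\mid V]=\E[I-\Sigma\mid V]\preceq\E[G\mid V].
\]
Let $\mathcal L$ be the linear map $X\mapsto\beta XV^\top$, and put $\hat\Theta=\mathcal L\hat U=\E[\Theta\mid V,\cF_t]$. Using Lemma \ref{lem:deplete} in the last step,
\[
\E[\|\hat\Theta\|^2\mid V]\le\E\Big[\sum_{i<t}\|\mathcal Lx_i\|^2\,\Big|\,V\Big]=\beta^4\,\E\Big[\sum_{i<t}\|A_iVV^\top\|^2\,\Big|\,V\Big]\le2\lambda\beta^4\|VV^\top\|^2 .
\]
Since $\E\|VV^\top\|^2=rd(d+r+1)\le3d^2r$, we obtain
\begin{equation}\label{eq:mean}
\E\|\hat\Theta\|^2\le6\lambda\beta^2S^2=S^2/200 .
\end{equation}
The arm $A_t$ is independent of $(U,V)$ given $\cF_t$. The learner's reward therefore satisfies
\begin{equation}\label{eq:learner}
\E\ip{A_t}\Theta=\E\ip{A_t}{\hat\Theta}\le S/\sqrt{200}.
\end{equation}

\medskip\noindent\emph{Step 2: little of $\Theta$ has been withdrawn.}
We have
\[
(I-P_t)\Theta=(I-P_t)\hat\Theta+\beta(I-P_t)(U-\hat U)V^\top .
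\]
Given $(V,\cF_t)$, the first term is fixed and the second is centered. As $\Sigma\preceq I$, the conditional second moment of the second term is at most its value for a standard Gaussian matrix in place of $U-\hat U$. That value is $\beta^2\rank(I-P_t)\|V\|^2$. Lemma \ref{lem:deplete} gives $\rank(I-P_t)\le d/200$, and so by \eqref{eq:mean},
\[
\E\|(I-P_t)\Theta\|^2\le\frac{S^2}{200}+\beta^2\cdot\frac d{200}\cdot dr=\frac{S^2}{100}.
\]
Transposing all matrices exchanges the roles of $U$ and $V$, and of $P_t$ and $Q_t$. The same argument, conditioning on $U$, thus gives $\E\|\Theta(I-Q_t)\|^2\le S^2/100$.

\medskip\noindent\emph{Step 3: the regret.}
The best reward is $\Gamma_t=\|P_t\Theta Q_t\|$. If $r=1$, it is attained by an arm of rank at most one, so it is the same under the bilinear version. From
\[
\Theta=P_t\Theta Q_t+(I-P_t)\Theta+P_t\Theta(I-Q_t),
\]
together with \eqref{eq:size}, \eqref{eq:learner} and Step 2, we get
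\[
\E\Delta_t\ge\Big(\frac2\pi-\frac2{10}-\frac1{\sqrt{200}}\Big)S\ge0.365\,S .
\]
Since $0\le\Delta_t\le2\|\Theta\|$, we also have $\E[\Delta_t\mathbf 1\{\|\Theta\|>\rho\}]\le2S^2/\rho\le0.005\,S$. Summing over $t$,
\[
\sup_{\Theta\in\cM_r,\ \|\Theta\|\le\rho}R_T(\Theta)\ge0.36\,TS=\frac{0.36}{\sqrt{240000}}\min\Big\{\rho T,\sqrt{rd^3T}\Big\}.
\]
The constant exceeds $1/1400$.
\end{proof}

\section{Regret Analysis}

We use the following published results. A dagger denotes the pseudoinverse.

\begin{lemma}[\cite{kw}]\label{lem:kw}
For every nonempty finite set $B\subset\R^D$ there is a distribution $\mu$ on $B$ such that $Q(\mu)=\sum_b\mu(b)bb^\top$ has range $\mathrm{span}(B)$ and $\ip b{Q(\mu)^\dagger b}\le D$ for all $b\in B$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.1]{cp}}]\label{lem:cover}
For $0<\epsilon\le1$, the set of $d_1\times d_2$ matrices of rank at most $r$ and Frobenius norm one has an $\epsilon$-net of size at most $(9/\epsilon)^{(d_1+d_2+1)r}$.
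\end{lemma}

\begin{lemma}[{\cite[Theorem II.13]{ds}}]\label{lem:singular}
Let $r\le d_1$ and $u\ge0$. The smallest singular value of a $d_1\times r$ matrix with independent standard normal entries is at least $\sqrt{d_1}-\sqrt r-u$ with probability at least $1-e^{-u^2/2}$.
\end{lemma}

Multiply the net of Lemma \ref{lem:cover} by each multiple of $\epsilon$ in $[0,1]$. This gives a set $\cN_\epsilon$ that approximates every element of $\cM_r$ within $2\epsilon$, and
\begin{equation}\label{eq:net}
\log|\cN_\epsilon|\le4d_1r\log(9/\epsilon).
\end{equation}

\subsection{Proof of Proposition \ref{prop:upper}}

Algorithm \ref{alg:exp} treats each point of $\cN$ as an expert that recommends its greedy arm. The algorithm and its analysis follow \cite{bubeck}. We include the proof because our rewards are unbounded.

\begin{algorithm}[htb]
\caption{Exponential weights over greedy policies}\label{alg:exp}
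\begin{algorithmic}
\STATE \textbf{Input:} $\cN$, $\alpha=\sqrt{\log|\cN|/(8DT)}$, $\gamma=\alpha D$
\FOR{$t=1,\dots,T$}
\STATE For $\nu\in\cN$, let $b_t(\nu)\in\arg\max_{a\in\cA_t}\ip a\nu$ and $q_t(\nu)\propto\exp\big(\alpha\sum_{i<t}\hat y_i(\nu)\big)$
\STATE Let $\mu_t$ be the distribution of Lemma \ref{lem:kw} for the set $\{b_t(\nu):\nu\in\cN\}$
\STATE Draw $a_t$ from $\pi_t=(1-\gamma)\sum_\nu q_t(\nu)\delta_{b_t(\nu)}+\gamma\mu_t$ and observe $y_t$
\STATE For $\nu\in\cN$, set $h_t(\nu)=\ip{b_t(\nu)}{Q(\pi_t)^\dagger a_t}$ and $\hat y_t(\nu)=h_t(\nu)\,y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
If $\gamma>1/2$, then $D\log|\cN|>2T$, and the claim follows from $R_T\le2T$. Assume that $\gamma\le1/2$. Let $\E_t$ denote expectation given the past and $\cA_t$, and write $f_t(\nu)=\ip{b_t(\nu)}\theta$. The range of $Q(\pi_t)$ contains every $b_t(\nu)$, so
\[
\E_t\,\hat y_t(\nu)=f_t(\nu),\qquad
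\sum_\nu q_t(\nu)\,\E_t\,h_t(\nu)^2=\sum_\nu q_t(\nu)\ip{b_t(\nu)}{Q(\pi_t)^\dagger b_t(\nu)}\le\frac D{1-\gamma}\le2D .
\]
Since $Q(\pi_t)\succeq\gamma Q(\mu_t)$, Lemma \ref{lem:kw} and Cauchy--Schwarz give $|\alpha h_t(\nu)|\le\alpha D/\gamma=1$.

Put $u=\alpha h_t(\nu)$ and $c=\ip{a_t}\theta$, both of which lie in $[-1,1]$. The sub-Gaussian bound on the noise, and the inequality $e^z\le1+z+z^2$ for $z\le3/2$, give
\[
\E_t[e^{uy_t}\mid a_t]\le e^{uc+u^2/2}\le1+uc+3u^2 .
\]
Averaging over $a_t$ and $\nu$, and using $\log z\le z-1$, we obtain
\[
\E_t\log\sum_\nu q_t(\nu)e^{\alpha\hat y_t(\nu)}\le\alpha\sum_\nu q_t(\nu)f_t(\nu)+6\alpha^2D .
\]
Let $\nu^*\in\cN$ be within $\epsilon$ of $\theta$. The logarithms on the left telescope, and their sum is at least $\alpha\sum_t\hat y_t(\nu^*)-\log|\cN|$. Therefore
\[
\E\sum_{t=1}^T\Big(f_t(\nu^*)-\sum_\nu q_t(\nu)f_t(\nu)\Big)\le\frac{\log|\cN|}\alpha+6\alpha DT .
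\]
In each round, mixing with $\mu_t$ costs at most $2\gamma$, and $\max_{a\in\cA_t}\ip a\theta-f_t(\nu^*)\le2\epsilon$. The regret is thus at most
\[
\frac{\log|\cN|}\alpha+8\alpha DT+2\epsilon T\le6\sqrt{DT\log|\cN|}+2\epsilon T .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $n=rd_1^2d_2$. For the lower bound, take $K=\lfloor d_2/r\rfloor$ disjoint groups of $r$ columns, and let $H_j$ consist of the matrices supported on the $j$th group. These blocks are orthogonal, have dimension $p=d_1r\ge4$, and have their unit balls inside $\cM_r$. Since $n/2\le Kp^2\le n$, we have $\psi(Kp^2,T)\ge\psi(n,T)/\sqrt2$. Theorem \ref{thm:blocks} gives the claim, because $300\sqrt2\le425$.

For the upper bound, the case $T\le n$ follows from $R_T\le2T$. Otherwise let $\tau=T/n$ and $\epsilon=\tau^{-1/2}$. By \eqref{eq:net},
\[
d_1d_2\log|\cN_\epsilon|\le4n\log(9\sqrt\tau)\le9n\log(e\tau).
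\]
Proposition \ref{prop:upper}, applied with accuracy $2\epsilon$, gives
\[
R_T^*(\cM_r)\le18\sqrt{nT\log(e\tau)}+4\sqrt{nT}\le22\,\psi(n,T).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:conditioned}}

\begin{proof}
The proof of Theorem \ref{thm:blocks} uses the class only through the bound $\Prob(\theta\notin\cC)\le1/256$. With the blocks just defined, the active block of $\theta$ is a $d_1\times r$ Gaussian matrix whose entries have standard deviation $\sigma=1/(16\sqrt{d_1r})$. Apply Lemma \ref{lem:singular} with $u=\sqrt{d_1}/4$. The $r$th singular value is then at least $\sigma\sqrt{d_1}/4=1/(64\sqrt r)$, except with probability $e^{-d_1/32}\le e^{-8}$.

The variable $\|\theta\|^2$ has mean $1/256$ and variance $2/(256^2p)$. Chebyshev's inequality gives $\Prob(\|\theta\|>1)\le2/255^2$. The two failure probabilities sum to less than $1/256$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:other}}

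\begin{proof}
(i) For the lower bound, apply Theorem \ref{thm:blocks} to the $d^{q-1}$ blocks $\R^d\otimes e_{i_2}\otimes\dots\otimes e_{i_q}$. For the upper bound, approximate each factor within $\epsilon/q$ by a point of the unit ball. This gives an $\epsilon$-net of $\cC$ of size at most $(3q/\epsilon)^{dq}$. For $T\ge d^{q+1}$, use Proposition \ref{prop:upper} with $D=d^q$ and $\epsilon=\sqrt{d^{q+1}/T}$. For smaller $T$, use $R_T\le2T$.

(ii) Let $r=\lfloor\sqrt{T/d^3}\rfloor$, which lies in $\{1,\dots,d\}$. Both $T/\sqrt r$ and $\sqrt{rd^3T}$ are within a factor $\sqrt2$ of $(dT)^{3/4}$. A matrix of rank at most $r$ and Frobenius norm at most $r^{-1/2}$ has nuclear norm at most one. Theorem \ref{thm:blind} with $\rho=r^{-1/2}$ therefore gives the lower bound.

Conversely, the $(r+1)$st singular value of a matrix in $\cC$ is at most $1/r$. Its best rank-$r$ approximation lies in $\cM_r$ and has error at most $r^{-1/2}$. So $\cN_\epsilon$ with $\epsilon=r^{-1/2}$ approximates $\cC$ within $3r^{-1/2}$. By Proposition \ref{prop:upper} and \eqref{eq:net},
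\[
R_T^*(\cC)\le12\sqrt{rd^3T\log(9\sqrt r)}+6T/\sqrt r=O\big((dT)^{3/4}\sqrt{\log(2d)}\big).\qedhere
\]
\end{proof}

\end{document}
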